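# Depth two inclusion–exclusion inequalities and a majorizing measure theorem without joint normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower bound for the maximum of an arbitrary random vector, measured from a weighted average of its coordinates, that uses only the characteristic functions of the pairwise differences. The bound has the form of a majorizing measure integral, and its constant is best possible. If every difference is centered normal, it follows that the variances of the differences determine the expected maximum of the centered vector to within a factor of 48, whatever the joint distribution. Thus the Fernique–Talagrand theorem does not require joint normality. Talagrand's lower bounds for stable processes of index at least one extend in the same way.

For a Gaussian distribution whose mean is interior to a polyhedron, we obtain inclusion–exclusion inequalities of depth two, in translates of the facet half-spaces, that locate the critical value at any level $\alpha\le1/4$ to within a universal factor. The factor does not depend on the dimension or the number of facets. We show that the translates are needed, and that no fixed depth reduces the factor to one.

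*Key words and phrases.* Inclusion–exclusion, critical values, majorizing measures, outer functions.

## 1. Background

Let $Z$ be standard normal in $R^d$, let $\mathscr P=\{z:u_j^tz\le1,\ j=1,\dots,n\}$, and put $X_j=u_j^tZ$. A simultaneous inference procedure at level $\alpha$ needs the critical value $c_\alpha$ defined by

$$P[Z\notin c_\alpha\mathscr P]=P[\max_jX_j>c_\alpha]=\alpha .$$

Naiman and Wynn (1997) used abstract tubes to express such probabilities by an inclusion–exclusion identity of depth $d$, and showed that its truncations give upper and lower bounds. Depths one and two are the easiest to use, since they call only for univariate and bivariate normal integrals. Their theory, developed further by Dohmen (2003) and Goaoc et al. (2015), does not guarantee that a shallow bound is informative. We ask what can be certified at depth two, uniformly over all polyhedra.

An expression of depth two has the same expectation under any two distributions with the same bivariate marginals. So the question requires us to decide whether bivariate normality controls a maximum. In one direction this is known. The chaining bound of Fernique (1975) uses only the differences $X_j-X_k$, and Talagrand (1987) proved that it is sharp, up to a constant, for Gaussian vectors. Hence a vector with the same bivariate marginals as $X$ cannot have a much larger maximum.

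The other direction is the subject of this paper. The proofs of Talagrand's lower bound that we know use the whole joint distribution, through comparison inequalities, concentration or Gaussian likelihoods; see Talagrand (2021), van Handel (2018), Liu (2025) and Zadik (2026). We prove that for *every* random vector $Y$ and every probability vector $\mu$,

$$E\Big[\max_jY_j-\sum_j\mu_jY_j\Big]\ \ge\ \frac1\pi\sum_j\mu_j\int_0^\infty\log\frac{1}{\sum_k\mu_k\,|Ee^{i\theta(Y_j-Y_k)}|}\ \frac{d\theta}{\theta^2}. \tag{1}$$

For Gaussian vectors, (1) yields Talagrand's lower bound. What is new is that nothing is assumed about the joint distribution.

The closest precedent that we know for the method is Berman (1969); see also Geman and Horowitz (1980). Berman estimated the Fourier transform of an occupation measure from the distributions of differences, and concluded that a path with an analytic local time is unbounded. Logarithmic integrals as obstructions to bounded support are classical in complex analysis. The additional idea here is to give each coordinate its own frequency dependent weight, in the form of an outer function. This places the average over $j$ outside the logarithm in (1), which is what a majorizing measure theorem requires.

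Other work on shallow bounds aims at the probability itself. For independent events, bounded depth gives any fixed accuracy [Even et al. (1998)], while arbitrary events can require depth of order $\sqrt n$ [Linial and Nisan (1990)]. The polynomial bounds for Gaussian polyhedra in Gopalan et al. (2010) and Klivans, Stavropoulos and Vasilyan (2026) have degrees that grow with $n$.

In Section 2 we derive (1) from a pointwise inequality. In Section 3 we treat normal and stable differences. In Section 4 we return to polyhedra, construct the depth two bounds for $c_\alpha$, and give two examples that limit further improvement.

## 2. A depth two inequality for the maximum

### 2.1. Terminology

Throughout, $\mu$ is a probability vector on $\{1,\dots,n\}$. For $y\in R^n$ we write

$$y^*=\max_jy_j,\qquad \bar y=\sum_j\mu_jy_j,\qquad \operatorname{ran}(y)=\max_jy_j-\min_jy_j .$$

Thus $0\le y^*-\bar y\le\operatorname{ran}(y)$.

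**Definition 1.** An *envelope* is a family of even measurable functions $\rho_{jk}:R\to[0,1]$ with $\rho_{jk}=\rho_{kj}$ and $\rho_{jj}=1$. A random vector $Y$ *has envelope* $\rho$ if

$$|Ee^{i\theta(Y_j-Y_k)}|\le\rho_{jk}(\theta)\qquad\text{for all }j,k,\theta .$$

Every random vector has an envelope, namely the left-hand side. Given $\rho$ and $\mu$, put

$$\kappa_j(\theta)=\sum_k\mu_k\rho_{jk}(\theta),$$

so that $\mu_j\le\kappa_j\le1$. For $x\ge0$ define

$$H_j(\mu,x)=\frac1\pi\int_0^\infty\log\frac1{\kappa_j(\theta)}\,\frac{d\theta}{x^2+\theta^2},\qquad H(\mu,x)=\sum_{j:\mu_j>0}\mu_jH_j(\mu,x).$$

For $x>0$, let $P_x(d\theta)=x\,d\theta/\{\pi(x^2+\theta^2)\}$ be the Cauchy distribution with scale $x$.

We use two standard facts about the half-plane $\operatorname{Re}z>0$ [Garnett (1981), Chapters I and II]. First, the Poisson integral of a bounded measurable function has that function as its boundary value almost everywhere. Second, a bounded holomorphic function $F$ has boundary values almost everywhere and is their Poisson integral. In particular,

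$$F(x)=\int F(i\theta)\,P_x(d\theta),\qquad x>0. \tag{2}$$

### 2.2. The inequality

**Theorem 1.** *For every envelope $\rho$, probability vector $\mu$ and $x>0$, there are bounded continuous functions $g_{jk}:R\to R$ such that*

$$\exp\{2x[H(\mu,x)-(y^*-\bar y)]\}\le\sum_{j,k}g_{jk}(y_j-y_k)\qquad\text{for all }y\in R^n, \tag{3}$$

*and such that every random vector $Y$ with envelope $\rho$ satisfies*

$$\sum_{j,k}Eg_{jk}(Y_j-Y_k)\le1. \tag{4}$$

**Proof.** Set $g_{jk}=0$ when $\mu_j\mu_k=0$. In the rest of the proof, sums run over indices of positive weight. For such an index, $v_j=\frac12\log(1/\kappa_j)$ is bounded and even. Define a holomorphic function on $\operatorname{Re}z>0$ by

$$O_j(z)=\exp\Big\{\frac1\pi\int_{-\infty}^\infty\frac{z}{z^2+\theta^2}\,v_j(\theta)\,d\theta\Big\}.$$

We have

$$\frac z{z^2+\theta^2}=\frac12\Big(\frac1{z-i\theta}+\frac1{z+i\theta}\Big).$$

Since $v_j$ is even, it follows that $\log|O_j|$ is the Poisson integral of $v_j$. Hence $O_j$ is bounded, and

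$$|O_j(i\theta)|=\kappa_j(\theta)^{-1/2}\quad\text{a.e.},\qquad O_j(x)=e^{xH_j(\mu,x)}. \tag{5}$$

Fix $y$ and let

$$F(z)=\sum_j\mu_jO_j(z)\,e^{z(y_j-y^*)}.$$

This function is bounded on the half-plane, because $y_j\le y^*$. All its terms are positive at $z=x$, so (5) and the inequality of arithmetic and geometric means give

$$F(x)\ge\exp\{x[H(\mu,x)-(y^*-\bar y)]\}.$$

On the imaginary axis the common factor $e^{-zy^*}$ has modulus one. By (2) and the Cauchy–Schwarz inequality,

$$F(x)^2\le\int\Big|\sum_j\mu_jO_j(i\theta)e^{i\theta y_j}\Big|^2P_x(d\theta)=\sum_{j,k}g_{jk}(y_j-y_k),$$

where

$$g_{jk}(t)=\mu_j\mu_k\operatorname{Re}\int O_j(i\theta)\overline{O_k(i\theta)}\,e^{i\theta t}\,P_x(d\theta).$$

These functions are bounded and continuous, and they do not depend on $y$. This proves (3).

By Fubini's theorem and (5), the left-hand side of (4) is at most the $P_x$-integral of

$$\sum_{j,k}\frac{\mu_j\mu_k\rho_{jk}}{\sqrt{\kappa_j\kappa_k}}\le\frac12\sum_{j,k}\mu_j\mu_k\rho_{jk}\Big(\frac1{\kappa_j}+\frac1{\kappa_k}\Big)=1 .\qquad\square$$

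**Corollary 1.** *If $Y$ has envelope $\rho$, then for every $\mu$,*

$$Ee^{-2x(Y^*-\bar Y)}\le e^{-2xH(\mu,x)},\qquad x>0, \tag{6}$$

*and*

$$E(Y^*-\bar Y)\ge H(\mu,0). \tag{7}$$

**Proof.** Taking expectations in (3) gives (6). Jensen's inequality then gives $E(Y^*-\bar Y)\ge H(\mu,x)$. Let $x\downarrow0$ and use monotone convergence. $\square$

Inequality (1) is (7) for the smallest envelope.

**Example 1.** The constant $1/\pi$ in (1) cannot be increased. Let the $Y_j$ be independent and uniform on $[0,1]$, and let $\mu$ be uniform. As $n\to\infty$, the left-hand side tends to $1/2$. Also, $\kappa_j(\theta)$ decreases to $|f(i\theta)|^2$, where $f(z)=(1-e^{-z})/z$.

The numerator and denominator of $f$ have positive real part in the half-plane, so $f$ is an outer function. Therefore

$$\log f(x)=\int\log|f(i\theta)|\,P_x(d\theta).$$

Dividing by $-x$ and letting $x\downarrow0$ gives

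$$\frac12=\frac1\pi\int_0^\infty\log\frac1{|f(i\theta)|^2}\,\frac{d\theta}{\theta^2}.$$

By monotone convergence, the right-hand side of (1) also tends to $1/2$.

### 2.3. From averages to maxima

Corollary 1 bounds an average of the $H_j$ for every $\mu$. Passing to a single $\mu$ that bounds all of them is a standard step; compare Talagrand (2021), Chapter 3, and Borst et al. (2021).

**Lemma 1.** *Fix $x\ge0$ and $A<\infty$. If $H(\mu,x)\le A$ for every $\mu$, then some $\mu$ satisfies $\max_jH_j(\mu,x)\le A$.*

**Proof.** The sets $C_j=\{\mu:H_j(\mu,x)\le A\}$ are closed, by Fatou's lemma. Each $\mu$ belongs to $C_j$ for some $j$ with $\mu_j>0$. The theorem of Knaster, Kuratowski and Mazurkiewicz (1929) states that closed subsets of the simplex with this covering property have a common point. $\square$

## 3. Normal and stable differences

### 3.1. Normal differences

**Definition 2.** A family of random variables has *normal differences* if each $Y_j-Y_k$ has a centered normal distribution. We denote its standard deviation by $d_{jk}$.

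The $d_{jk}$ are $L^2$ distances, so they satisfy the triangle inequality. For a finite family we discard repeated variables and assume that at least two remain. Put

$$\Delta=\max_{j,k}d_{jk},\qquad w(Y)=E(Y^*-Y_1).$$

Then $w(Y)=E(Y^*-\bar Y)$ for every $\mu$, and $w(Y)=EY^*$ if $Y$ is centered. In this section we use the envelope $\rho_{jk}(\theta)=\exp(-\theta^2d_{jk}^2/2)$, and we set

$$h=\sup_\mu H(\mu,0).$$

The number $h$ depends only on the distances.

**Example 2.** Suppose that observations are standard normal and that any $2q$ of them are independent. Any family of linear contrasts, each with at most $q$ nonzero coefficients, has normal differences. The family need not be jointly normal.

**Theorem 2.** *If $Y$ has normal differences, then*

$$h\le w(Y)\le48h, \tag{8}$$

*and*

$$P[\operatorname{ran}(Y)\le h-s]\le e^{-2s^2/\Delta^2},\qquad s>0. \tag{9}$$

*In particular, if $Y$ and $Y'$ have normal differences with the same variances, then $w(Y')\le48\,w(Y)$.*

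For the upper bound we use a version of the chaining inequality of Garsia, Rodemich and Rumsey (1970) and Fernique (1975). Its proof is in the Appendix. Let

$$B(y)=\sum_{k,l}\mu_k\mu_l\exp\Big\{\frac{(y_k-y_l)^2}{4d_{kl}^2}\Big\},$$

where the exponent is zero for $k=l$. Then $B\ge1$, and $EB(Y)<\sqrt2$ under Definition 2.

**Lemma 2.** *For every $\mu$, every $y\in R^n$ and every $j$,*

$$y_j-\bar y\le30H_j(\mu,0)+6\Delta\sqrt{\log B(y)}.$$

**Proof of Theorem 2.** The first inequality in (8) is (7), and it shows that $h$ is finite. Choose $\mu$ by Lemma 1 so that every $H_j(\mu,0)\le h$. Lemma 2 and Jensen's inequality give

$$w(Y)\le30h+6\Delta\sqrt{\log\sqrt2}\le30h+3.54\Delta .$$

Now put weight $1/2$ on each of two points at distance $\Delta$. Since $\log(1/\kappa)\ge1-\kappa$,

$$h\ge\frac1{2\pi}\int_0^\infty(1-e^{-\theta^2\Delta^2/2})\,\frac{d\theta}{\theta^2}=\frac\Delta{\sqrt{8\pi}}.$$

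Hence $3.54\Delta\le18h$, which completes (8).

For (9), let $\mu$ be arbitrary. We have $\log(1/\kappa_j(\theta))\le\theta^2\Delta^2/2$, so

$$H(\mu,0)-H(\mu,x)\le\frac{\Delta^2}{2\pi}\int_0^\infty\frac{x^2\,d\theta}{x^2+\theta^2}=\frac{x\Delta^2}4 .$$

Apply (3) with $x=2s/\Delta^2$. This gives the pointwise inequality

$$I\{y^*-\bar y\le H(\mu,0)-s\}\le e^{-2s^2/\Delta^2}\sum_{j,k}g_{jk}(y_j-y_k). \tag{10}$$

Taking expectations proves (9) with $H(\mu,0)$ in place of $h$. If $H(\mu,0)>h-\eta$, where $0<\eta<s$, the probability in (9) is therefore at most $\exp\{-2(s-\eta)^2/\Delta^2\}$. Let $\eta\downarrow0$. $\square$

**Corollary 2.** *Let $(Y_t)$ be a countable family with normal differences, and let $(X_t)$ be a centered Gaussian process whose differences have the same variances. Either both have bounded paths almost surely, or both have unbounded paths almost surely.*

**Proof.** Suppose that $h$ is bounded over finite subfamilies. Applying (8) to $Y$ and $-Y$ shows that the range of $Y$ has finite expectation.

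Suppose instead that $h$ is unbounded. If the diameter is finite, (9) shows that the range is infinite almost surely. If the diameter is infinite, the same conclusion holds because $\inf_{s,t}P[|Y_s-Y_t|\le a]=0$ for every $a$.

These arguments apply equally to $X$. $\square$

### 3.2. Stable differences

The next result needs no moments, and is stated in the customary form involving masses of balls. For $p\ge1$ put

$$G_p(v)=\int_1^{\max(v,1)}s^{-1/p}\,ds .$$

For $v\ge1$ we have $G_2(v)=2(\sqrt v-1)$ and $G_1(v)=\log v$.

**Theorem 3.** *Let $p\ge1$, let $(d_{jk})$ be a metric, and suppose that $Y$ has envelope $\exp(-|\theta d_{jk}|^p)$. If $M>0$ and $P[\operatorname{ran}(Y)\le M]\ge1/2$, then there is a probability vector $\mu$ such that*

$$\max_j\int_0^\infty G_p\Big(\log\frac1{\mu\{k:d_{jk}\le r\}}\Big)\,dr\le16M .$$

For jointly symmetric stable vectors, this is a form of the lower bounds of Talagrand (1987, 1988).

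**Proof.** The Cauchy distribution $P_{1/M}$ has characteristic function $e^{-|t|/M}$, and its density is at most $M/\pi$. Thus, for $j\ne k$,

$$\frac1{2e}\le Ee^{-|Y_j-Y_k|/M}\le\frac M\pi\int_{-\infty}^\infty e^{-|\theta d_{jk}|^p}d\theta\le\frac{2M}{\pi d_{jk}} .$$

So all distances are less than $4M$.

Put $x=1/(4M)$. The left-hand side of (6) is at least $e^{-1/2}/2$, whence $H(\mu,x)\le2.4M$ for every $\mu$. By Lemma 1, choose $\mu$ so that $H_j(\mu,x)\le2.4M$ for every $j$.

Fix $j$, and let $\ell(r)=-\log\mu\{k:d_{jk}\le r\}$. For $s\ge1$, let $r(s)$ be the length of the interval $\{r\ge0:\ell(r)\ge s\}$. Then $r(s)\le4M$. The function $\theta(s)=s^{1/p}/r(s)$, which may be infinite, is nondecreasing and at least $x$.

Suppose that $\theta>\theta(s)$. Split the sum defining $\kappa_j(\theta)$ at distance $s^{1/p}/\theta$. Each part is at most $e^{-s}$, so $\log(1/\kappa_j(\theta))\ge s-1$. Consequently,

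$$\log\frac1{\kappa_j(\theta)}\ge\int_1^\infty I\{\theta>\theta(s)\}\,ds .$$

Since $x^2+\theta^2\le2\theta^2$ for $\theta\ge x$, Fubini's theorem gives

$$2\pi H_j(\mu,x)\ge\int_1^\infty r(s)s^{-1/p}\,ds=\int_0^\infty G_p(\ell(r))\,dr .$$

Finally, $4.8\pi<16$. $\square$

### 3.3. Further examples

For any centered vector and any of its envelopes, (7) and Lemma 1 provide a $\mu$ with

$$\max_jH_j(\mu,0)\le EY^*. \tag{11}$$

**Example 3.** Let $Y_j=Z^tA_jZ-\operatorname{tr}A_j$, with $A_j$ symmetric. Then (11) applies with

$$\rho_{jk}(\theta)=\det\{I+4\theta^2(A_j-A_k)^2\}^{-1/4}.$$

We do not claim a matching upper bound for quadratic forms.

**Example 4.** Let $Y_j=\sum_la_{jl}U_l$, where the $U_l$ are independent and uniform on $[-1,1]$. Since $|\sin t/t|\le\exp\{-\min(t^2,1)/6\}$, we may take

$$\rho_{jk}(\theta)=\exp\Big\{-\frac16\sum_l\min\big(\theta^2(a_{jl}-a_{kl})^2,1\big)\Big\}.$$

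By Jensen's inequality, replacing the $U_l$ by random signs can only increase $EY^*$. So (11) gives a majorizing measure for the truncated distances of a Bernoulli process. Such measures are known from the theorem of Bednorz and Latała (2014); see Talagrand (2021), Chapter 10, and the proof of Liu and Zadik (2026). Here independence is used only to compute the envelope.

## 4. Critical values for Gaussian polyhedra

### 4.1. Bounds of depth two

**Definition 3.** An *inclusion–exclusion expression of depth $m$* is a finite linear combination of functions

$$I\{y_j>s_j\text{ for all }j\in J\},\qquad\#(J)\le m .$$

The thresholds may vary from term to term, and $J=\emptyset$ is allowed.

When such an expression is evaluated at $X$, each term indicates an intersection of at most $m$ translated facet half-spaces. At depth two, its expectation involves only univariate and bivariate normal probabilities.

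**Theorem 4.** *There is a universal constant $K$ with the following property. Let $X_j=u_j^tZ$, where $u_1,\dots,u_n$ are distinct nonzero vectors and $n\ge2$, and let $0<\alpha\le1/4$. Then there are inclusion–exclusion expressions $f_-$ and $f_+$ of depth two such that*

$$f_-(y)\le I\{y^*>c_\alpha/K\},\qquad I\{y^*>Kc_\alpha\}\le f_+(y)$$

*for all $y\in R^n$, and*

$$Ef_+(X)<\alpha<Ef_-(X).$$

*Consequently, if $Y$ has the same bivariate marginals as $X$, every upper $\alpha$-quantile of $Y^*$ lies in $[c_\alpha/K,\,Kc_\alpha]$.*

**Proof.** Put

$$\sigma=\max_j\|u_j\|,\qquad w=EX^*,\qquad\lambda=\log(1/\alpha),\qquad a=w+\sigma\sqrt\lambda .$$

Then $\Delta\le2\sigma$ and $\lambda\ge\log4$.

A bounded continuous function of two variables can be majorized by its supremum on each cell of a finite rectangular grid, with unbounded outer cells. The majorant is an expression of depth two, and its expectation can be made arbitrarily close to that of the function. We use this observation in the next two steps.

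*Step 1: the upper bound.* Choose $\mu$ with $\max_jH_j(\mu,0)\le w$. Put $b=\log(2\sqrt2/\alpha)$ and $t=\sqrt{2\log(2/\alpha)}$. Then

$$6\Delta\sqrt b+\sigma t\le18\sigma\sqrt\lambda .$$

By Lemma 2, $y^*>30a$ implies that $B(y)>e^b$ or $\bar y>\sigma t$. Convexity of the exponential gives

$$I\{y^*>30a\}\le e^{-b}B(y)+\sum_j\mu_je^{ty_j/\sigma-t^2}.$$

At $y=X$ the right-hand side has expectation less than $\alpha$. It is a sum of nonnegative continuous functions of at most two coordinates. Truncating each function at one preserves the inequality. Passing to a grid yields $f_+\ge I\{y^*>30a\}$ with $Ef_+(X)<\alpha$.

*Step 2: the lower bound when $w\ge400\sigma\sqrt\lambda$.* By (8), choose $\mu$ with $H(\mu,0)\ge w/50$. Put $s=w/200$, so that $s\ge2\sigma$. If $y^*\le2s$, then either $\bar y\le-s$ or

$$y^*-\bar y\le3s\le H(\mu,0)-s .$$

It follows from (10) that

$$I\{y^*\le2s\}\le e^{-2s^2/\Delta^2}\sum_{j,k}g_{jk}(y_j-y_k)+\sum_j\mu_je^{-s(y_j+s)/\sigma^2}.$$

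At $y=X$ the right-hand side has expectation at most $2e^{-s^2/(2\sigma^2)}\le2e^{-2}$. The double sum is nonnegative, so each term of the last sum may be truncated at one. Pass to a grid and subtract from one. This yields $f_-\le I\{y^*>2s\}$ with $Ef_-(X)>1/2$. In this case $2s\ge a/101$.

*Step 3: the lower bound when $w<400\sigma\sqrt\lambda$.* Choose $j$ with $\|u_j\|=\sigma$, and take

$$f_-=I\{y_j>\sigma\sqrt\lambda/2\}.$$

The threshold is at least $a/802$. The expectation is $\bar\Phi(\sqrt\lambda/2)$, where $\bar\Phi$ is the standard normal tail. This exceeds $e^{-\lambda}$ at $\lambda=\log4$. It does so for larger $\lambda$ as well, because the normal hazard rate at $v\ge0$ is at most $v+1$.

*Step 4.* The inequalities just obtained show that $a/802\le c_\alpha\le30a$. The theorem follows with $K=30\cdot802$. $\square$

### 4.2. Two limitations

The truncated inequalities of an abstract tube use only the events $\{X_j>c\}$, all at one threshold. Our first example shows that Theorem 4 fails under that restriction. It is the balanced comparison of treatments with a control [Dunnett (1955)], with known variance.

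**Proposition 1.** *Let $X_j=(W+\xi_j)/\sqrt2$, where $W,\xi_1,\dots,\xi_n$ are independent standard normal variables. Suppose that*

$$f=\sum_{\#(J)\le m}a_JI\{X_j>c\text{ for all }j\in J\}\le I\{X^*>c\}$$

*almost surely, where $m\le e^{c^2/16}$. Then $Ef\le o(1)$ as $c\to\infty$, uniformly in $n$ and in the coefficients.*

Here $c_\alpha\sim\sqrt{\log n}$ for fixed $\alpha$. For any fixed $K$, a single threshold inequality proving $P[X^*>c_\alpha/K]\ge\alpha$ must therefore have depth at least a positive power of $n$.

**Proof.** Assume that $Ef\ge0$. Given $W$, the events are independent with common probability $p=\bar\Phi(v)$, where $v=\sqrt2c-W$. Thus

$$r(p)=1-E(f\mid W)$$

is a polynomial in $p$ of degree at most $m$. It satisfies $r(p)\ge(1-p)^n$ on $[0,1]$, and $Er(p)\le1$.

The density of $p$ is $\exp(\sqrt2cv-c^2)$. This is at least one on $(0,\tau]$, where $\tau=\bar\Phi(c/\sqrt2)$. Hence the polynomial $\int_0^pr$ takes values in $[0,1]$ on $[0,\tau]$.

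Markov's polynomial inequality states that, on an interval of length $\tau$, differentiation increases the supremum norm of a polynomial of degree $k$ by a factor of at most $2k^2/\tau$. Applying it twice gives

$$r(p)\ge1-4(m+1)^4p/\tau^2,\qquad0\le p\le\tau .$$

With probability tending to one, $W\le\sqrt2c/8$. On that event $p\le e^{-49c^2/64}$, which is less than $\tau$ for large $c$. Since $\tau^{-2}=O(c^2e^{c^2/2})$, we have $r(p)\ge1-O(c^2e^{-c^2/64})$ there. Elsewhere $r(p)\ge0$. Thus $Er(p)\ge1-o(1)$. $\square$

The second example shows that no fixed depth allows $K=1$, even with arbitrary thresholds.

**Proposition 2.** *For every $m\ge1$ there are $\delta_m>0$, a sequence of centered Gaussian vectors $X$, and vectors $Y_+$ and $Y_-$ with the same $m$-variate marginals as $X$, such that for each fixed $\alpha\in(0,1)$,*

$$Y_\pm^*/c_\alpha\longrightarrow1\pm\delta_m\qquad\text{in probability.}$$

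**Proof.** Take $N$ independent blocks $(Z_{l0},\dots,Z_{lm})$ of independent standard normal variables. For $a\in\{0,\dots,m\}^N$, let

$$X_a=\sum_{l=1}^NZ_{l,a_l}.$$

Then $X^*$ is the sum of the block maxima.

Multiply the density of every block by $1+S$, or of every block by $1-S$, where $S=\prod_{k=0}^m\operatorname{sgn}Z_{lk}$. Any $m$ coordinates in a block keep their joint distribution. Any $m$ of the sums involve at most $m$ coordinates of each block, so they too keep their joint distribution. The two changes define $Y_+$ and $Y_-$.

Let $V$ be a block maximum. Under the original distribution, $EV>0$ and

$$E(VS)=-\int_{-\infty}^\infty E[S\,I\{V\le t\}]\,dt=(-1)^m\int_{-\infty}^\infty\bar\Phi(|t|)^{m+1}dt\ne0 .$$

The law of large numbers gives the result as $N\to\infty$, with $\delta_m=|E(VS)|/EV$ and the appropriate labeling of the two vectors. $\square$

### 4.3. Discussion

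In Proposition 2, the rejection probabilities at $c_\alpha$ tend to one and to zero. So bounded depth cannot approximate the Gaussian content of all polyhedra, although depth two determines their critical values to within a universal factor.

The value of $K$ obtained above is much too large for setting critical values in practice. For a given polyhedron one would instead evaluate (10) and Lemma 2 directly, as both hold for every $\mu$. We have not determined whether the best universal factor at depth $m$ tends to one as $m\to\infty$.

## Appendix

**Proof of Lemma 2.** Fix $j$. If $\mu_j=0$, then $\log(1/\kappa_j(\theta))$ is at least a positive multiple of $\theta^2$, and $H_j(\mu,0)=\infty$. So assume that $\mu_j>0$.

Write $L(\theta)=\log(1/\kappa_j(\theta))$, a nondecreasing function of $\theta\ge0$, and define probability vectors

$$\nu_\theta(k)=\mu_ke^{-\theta^2d_{jk}^2/2}/\kappa_j(\theta).$$

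The averages $A(\theta)=\sum_k\nu_\theta(k)y_k$ satisfy $A(0)=\bar y$ and tend to $y_j$ as $\theta\to\infty$. Put

$$D(\theta)=\sum_k\nu_\theta(k)\log\frac{\nu_\theta(k)}{\mu_k},\qquad q(\theta)=\frac{\theta^2}2\sum_k\nu_\theta(k)d_{jk}^2 .$$

Both are nonnegative, and $D+q=L$.

Fix $b>\log B(y)$. Draw $k$ and $l$ independently from $\nu_\theta$ and $\nu_{\theta'}$. Jensen's inequality, applied to the change of measure from $\mu\otimes\mu$, gives

$$E\frac{(y_k-y_l)^2}{4d_{kl}^2}\le D(\theta)+D(\theta')+b .$$

By the Cauchy–Schwarz inequality,

$$|A(\theta')-A(\theta)|\le2\,(Ed_{kl}^2)^{1/2}\{D(\theta)+D(\theta')+b\}^{1/2}. \tag{12}$$

For $\theta'=2\theta>0$, the triangle inequality gives

$$(Ed_{kl}^2)^{1/2}\le\frac{\sqrt2}\theta\Big(\sqrt{q(\theta)}+\frac12\sqrt{q(2\theta)}\Big)\le\frac{\sqrt{10}}{2\theta}\{q(\theta)+q(2\theta)\}^{1/2}.$$

Substitute this in (12), and use $2\sqrt{uv}\le u+v$ together with $D+q=L$. We obtain

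$$|A(2\theta)-A(\theta)|\le\frac{\sqrt{10}}{2\theta}\{L(\theta)+L(2\theta)+b\}. \tag{13}$$

Let $\theta_r=2^r\sqrt b/\Delta$ for $r\ge0$. Since $L$ is nondecreasing,

$$\sum_{r\ge0}\frac{L(\theta_r)}{\theta_r}\le2\int_0^\infty\frac{L(\theta)}{\theta^2}\,d\theta=2\pi H_j(\mu,0).$$

Summing (13) over these values gives

$$|y_j-A(\theta_0)|\le3\pi\sqrt{10}\,H_j(\mu,0)+\Delta\sqrt{10b}.$$

Finally, $D(0)=0$ and $D(\theta_0)\le L(\theta_0)\le b/2$, so (12) gives

$$|A(\theta_0)-\bar y|\le\Delta\sqrt{6b}.$$

Since $3\pi\sqrt{10}<30$ and $\sqrt{10}+\sqrt6<6$, the lemma follows on letting $b\downarrow\log B(y)$. $\square$
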